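# Reliable Decisions about Many Individuals: A Square-Root Composition Law for Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts are calibrated one individual at a time, but many decisions depend on several outcomes jointly. Additive calibration errors can accumulate linearly, so using them to certify a decision about $n$ individuals costs order $n^2$ labels. We show that errors scaled by the size of the forecast residual accumulate at a square-root rate. We then determine, up to logarithmic factors, how many labels are needed to recalibrate an arbitrary forecaster for joint decisions.

Our setting has $n$ independent individuals from the calibration distribution, a fixed number of actions, losses in $[0,1]$, and best responses with a random perturbation of size $O(\epsilon)$. The recalibrated forecaster may be randomized. It must predict every decision maker's loss within $\epsilon$ and raise no one's loss by more than $\epsilon$. For small $\epsilon$, the number of labels is $n/\epsilon^3$ for monotone losses, $n/\epsilon^3+n^{3/2}/\epsilon^2$ for losses with variation at most one in each outcome, and $nM/\epsilon^2$ for arbitrary losses when outcomes take $M$ values. The first rate also holds when the new forecasts are used for unperturbed threshold decisions. The algorithms attaining these rates are not computationally efficient.

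## 1 Introduction

A hospital that schedules elective procedures needs to know whether enough beds will be free. It holds a length-of-stay forecast for each of its $n$ patients and combines them into a forecast for the whole ward. It chooses an action from the combined forecast, and uses the same forecast to estimate what that action will cost. Relief agencies and insurers combine forecasts in the same way.

Sahoo et al. [1] call the error of such a cost estimate the **reliability gap**. Their notion of threshold calibration removes the gap for two-action decisions about whether a single outcome crosses a cutoff. They leave multiple thresholds and multiple actions to future work, and give no finite-sample guarantee. Later work covers richer losses [2, 5, 6, 7], with each decision still concerning the outcome of one forecast.

These guarantees transfer poorly to the ward. A forecaster can have zero gap for every threshold decision about one patient and a nonzero gap for the total stay of two. Stronger notions do transfer, by exchanging real and simulated outcomes one patient at a time, but this multiplies the error by $n$. With $N$ labels, that argument certifies decisions about at most order $\sqrt N$ patients.

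We introduce **scaled calibration**, which allows each calibration test an error proportional to the size of the residual being tested. First, we prove that its errors compose at a square-root rate. Second, we give a procedure that achieves it from finitely many labels, with no assumption on the data distribution or the initial forecaster. Third, we prove matching lower bounds. For independent individuals, a fixed number of actions, slightly perturbed best responses and small $\epsilon$, the results are as follows.

| Losses | Labels necessary and sufficient |
|---|---|
| Monotone in each outcome | $\tilde\Theta(n/\epsilon^3)$ |
| Variation at most 1 in each outcome | $\tilde\Theta(n/\epsilon^3+n^{3/2}/\epsilon^2)$ |
| Arbitrary, with $M$ possible outcomes per individual | $\tilde\Theta(nM/\epsilon^2)$ |

In each row, one forecaster serves all decision makers simultaneously, at a cost of at most $\epsilon$ in the quality of their decisions. At fixed accuracy, monotone decisions can therefore involve nearly as many individuals as there are labels. Monotonicity matters: allowing signed combinations of thresholds raises the exponent of $n$ from $1$ to $3/2$.

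## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

An individual is a pair $(X,Y)\in\mathcal X\times\mathbb R$. A forecaster $h$ maps $x$ to a CDF $h[x]$. A randomized forecaster returns a random CDF, using fresh randomness for each individual. We write $\langle u,F\rangle=\int u\,dF$ and $[M]=\{1,\dots,M\}$. All functions are measurable, and $C$ denotes an absolute constant. The notation $\tilde O,\tilde\Theta$ hides powers of the logarithms of the parameters, including the inverse failure probability.

A **cohort** consists of $n$ independent copies $(X_i,Y_i)$, with forecasts $F_i$. Let $\mathbf Y=(Y_1,\dots,Y_n)$. For $f:\mathbb R^n\to[0,1]$, the forecast of $f(\mathbf Y)$ is
$$p_f=\int f\,d(F_1\times\dots\times F_n).$$
A *section* of a function of $n$ arguments is obtained by fixing all arguments but one.

### 2.2 Decision-Making

A **task** $\ell=(\ell_1,\dots,\ell_K)$ assigns a loss $\ell_k:\mathbb R^n\to[0,1]$ to each of $K\ge2$ actions. We consider three classes of losses.

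- $\mathcal L_{\rm mon}$ contains the functions that are monotone in each coordinate, in a direction that may depend on the coordinate. Examples are thresholds on weighted totals, maxima and order statistics.
- $\mathcal L_{\rm var}\supset\mathcal L_{\rm mon}$ contains the functions whose sections have total variation at most 1. Up to a constant, such a section is a signed mixture of thresholds.
- $\mathcal L_M$ contains all functions $[M]^n\to[0,1]$. Here $M\geq2$, and outcomes and forecasts are supported on $[M]$.

A loss may ignore some coordinates, so smaller cohorts are included. Fix an accuracy $\epsilon\in(0,1/2]$.

**Definition 1** (Perturbed Bayes Rule). *Let $\zeta_1,\dots,\zeta_K$ be independent and uniform on $[0,\epsilon/2]$. A decision maker using forecaster $h$ takes the action*
$$A_h=\arg\min_k\,(p_{\ell_k}+\zeta_k).$$

The predicted loss of this action is always within $\epsilon/2$ of the smallest predicted loss.

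### 2.3 Threshold Decisions

For $f\in\mathcal L_{\rm mon}$ and a cost ratio $c\in[0,1]$, the **threshold task** has actions $0,1$ with losses $(1-c)f$ and $c(1-f)$. Its exact Bayes rule is $\mathbb I(p_f>c)$. The rules $\mathbb I(p_f>\alpha)$ and $\mathbb I(p_f\le\alpha)$ are **threshold rules**. Taking $n=1$ and $f(y)=\mathbb I(y\le y_0)$ gives the decisions of [1] with normalized costs.

## 3 Reliable Decision-Making with Scaled Calibration

### 3.1 Problem Setup

There are two parties.

1. The provider has a forecaster $h$ and $N$ independent labeled examples. It publishes a randomized forecaster $\hat h$ for individuals without knowing the downstream task.
2. A decision maker receives the forecasts for a cohort, chooses an action, and predicts its loss.

### 3.2 Reliability Gap

The true and predicted losses are
$$L(h,\ell)=\mathbb E\,\ell_{A_h}(\mathbf Y),\qquad \tilde L(h,\ell)=\mathbb E\,p_{\ell_{A_h}}.$$
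The second requires no labels. The reliability gap is their absolute difference, and is defined in the same way for other decision rules.

**Definition 2** (Reliable Recalibration). *The forecaster $\hat h$ is an $\epsilon$-reliable recalibration of $h$ for a class $\mathcal L$ if every task $\ell\in\mathcal L^K$ satisfies*
$$|L(\hat h,\ell)-\tilde L(\hat h,\ell)|\le\epsilon\qquad\text{and}\qquad L(\hat h,\ell)\le L(h,\ell)+\epsilon .$$

The second condition prevents the provider from discarding what $h$ knows. If its benchmark were the unperturbed Bayes rule of $h$, then for small $\epsilon$ no sample size would suffice for $\mathcal L_{\rm mon}$, even at $n=1$ (Appendix B).

### 3.3 Scaled Calibration

For now let $Y\in[M]$. Real outcomes will be rounded to a grid. Let $F$ be the individual's forecast and $Z=(X,F)$. For $u:[M]\to\mathbb R$, define the residual
$$R_u=u(Y)-\langle u,F\rangle .$$
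A *jump* of $u$ is an index $j$ with $u(j)\ne u(j+1)$. Let $\Psi$ be a class of $[0,1]$-valued functions of $Z$ that contains the constant 1.

**Definition 3** (Scaled Calibration). *Let $\Lambda\ge1$, $\kappa>0$ and $\kappa_d=(\Lambda+d)\kappa$. A forecaster is $(\Lambda,\kappa)$-calibrated against $\Psi$ if, for every $\psi\in\Psi$, every $d\geq1$, and every $u:[M]\to[-1,1]$ with at most $d$ jumps,*
$$|\mathbb E[\psi(Z)R_u]|\le\sqrt{\kappa_d\,\mathbb E R_u^2}+\kappa_d. \tag{1}$$

In our applications, $\kappa$ is about $1/N$ and $\Lambda$ measures the size of $\Psi$.

**Theorem 1** (Square-Root Composition). *Let $(Z_i,Y_i)$, $i\in[n]$, be independent, not necessarily identically distributed, and each $(\Lambda,\kappa)$-calibrated against $\Psi$. Let $a(z_1,\dots,z_n)$ be a function whose sections are mixtures of members of $\Psi$. Then*
$$\big|\mathbb E[a(\mathbf Z)(f(\mathbf Y)-p_f)]\big|\le C\cdot\begin{cases}\sqrt{n\kappa_1\log(e+1/\kappa_1)}&\text{if }f\in\mathcal L_{\rm mon},\\ \sqrt{n\kappa_{\sqrt n}}&\text{if }f\in\mathcal L_{\rm var},\\ \sqrt{n\kappa_M}&\text{if }f\in\mathcal L_M.\end{cases}$$

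When $a$ is the probability of an action and $f$ is its loss, the left side is that action's contribution to the reliability gap. The forecasts need not be close to the true conditional distributions.

The proof moves continuously from simulated outcomes to real ones. Along this path, each individual contributes a calibration error scaled by their influence on $f$, and the individuals cannot all be influential at once. For general $f$, we quantify this by an orthogonality argument conditional on the forecasts. For monotone $f$, a bound on total influence lets us use only single thresholds. All proofs are in Appendix A.

### 3.4 Comparison to Existing Calibration Definitions

Threshold calibration [1] selects individuals by a single value $F(y_0)$ of their forecast. In a joint decision, the uncertainty of the other individuals blurs the cutoff, so the decision depends on an average of $F$ over many thresholds. This is why we need a larger class $\Psi$.

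Distribution calibration [3] requires $Y$ to have law $F$ given $F$. It makes the left side of (1) vanish for every function of the forecast. However, even testing it takes exponentially many samples in $M$ [4].

Decision calibration [2] bounds expressions like the left side of (1) by an amount that does not shrink with the residual. Such errors can accumulate linearly (Appendix B). Used as a black box, it therefore needs error $O(\epsilon/n)$, which costs $\Omega(n^2/\epsilon^2)$ labels even for a coin with no features.

## 4 Achieving Scaled Calibration

Our procedure treats each calibration test as a bet against the forecaster. It chooses forecasts that keep the bettors' total wealth bounded, as in defensive forecasting [15].

Suppose that for each $r\in(0,1]$, the class $\Psi$ has an $r$-cover in the uniform norm by at most $e^{\Lambda/r}$ functions with values in $[0,1]$. Put $J=\lceil\log_2N\rceil+2$, and let $\Psi_k$ be such a cover at scale $2^{-k}$. Define $\Phi_0=\Psi_0$ and, for $1\le k\le J$,
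$$\Phi_k=\{2^k(\psi-\psi')/3:\ \psi\in\Psi_k,\ \psi'\in\Psi_{k-1},\ \|\psi-\psi'\|_\infty\le3\cdot2^{-k}\}.$$
Let $\mathcal U_d$ be the set of functions $[M]\to[-1,1]\cap N^{-1}\mathbb Z$ with at most $d$ jumps.

A *bet* $b$ consists of
$$k\in\{0,\dots,J\},\quad \phi\in\Phi_k,\quad d\in[M],\quad u\in\mathcal U_d,\quad \lambda\in\{\pm2^{-2},\dots,\pm2^{-J}\}.$$
Let $\pi_b$ be its probability when these five items are chosen uniformly in turn. Its payoff is
$$g_b(x,F,y)=\lambda\,\phi(x,F)\,(u(y)-\langle u,F\rangle)\in[-\tfrac12,\tfrac12].$$

---

**Algorithm 1:** Scaled Recalibration

1. **Input:** examples $(X_t,Y_t)_{t\le N}$ and the covers of $\Psi$. Set $W_b=\pi_b$ for every bet.
2. **For** $t=1,\dots,N$:
   - Define $w(x,F)\in\mathbb R^M$ by $w(x,F)_y=\sum_bW_b\,\lambda\,\phi(x,F)\,u(y)\big/\sum_bW_b$.
   - Define $h_t[x]$ as follows. Run exponential weights on $[M]$ for $T=\lceil N^2\log(2M)\rceil$ steps, giving each iterate $F$ the gain vector $w(x,F)$. Return a uniformly random iterate.
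   - Set $\bar g_{b,t}=\mathbb E_{F\sim h_t[X_t]}\,g_b(X_t,F,Y_t)$ and $W_b\leftarrow W_b(1+\bar g_{b,t})$.
3. **Return** the forecaster that, for each individual, draws $t$ uniformly and applies $h_t$.

---

**Theorem 2.** *Let $N\ge2$ and $\delta\in(0,1/2]$, and let $\Psi$ satisfy the covering condition with $\Lambda\geq1$. With probability at least $1-\delta$, the output of Algorithm 1 is $(\Lambda,\kappa)$-calibrated against $\Psi$ on the population distribution, where*
$$\kappa=\frac{C\log N\,\log(MN/\delta)}{N}.$$

The initial forecaster enters through $\Psi$, which will include the decision rules based on $h$. This is what preserves the quality of decisions.

## 5 Label Complexity

Let $N^*(\mathcal L)$ be the smallest $N$ for which some algorithm returns an $\epsilon$-reliable recalibration with probability at least $3/4$, for every feature space, data distribution and initial forecaster.

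**Theorem 3.** *Fix $K\ge2$. For all $n\ge1$ and $\epsilon\le10^{-4}$,*
$$N^*(\mathcal L_{\rm mon})=\tilde\Theta\Big(\frac n{\epsilon^3}\Big),\qquad N^*(\mathcal L_{\rm var})=\tilde\Theta\Big(\frac n{\epsilon^3}+\frac{n^{3/2}}{\epsilon^2}\Big),\qquad N^*(\mathcal L_M)=\tilde\Theta\Big(\frac{nM}{\epsilon^2}\Big).$$
*The upper bounds hold for all $\epsilon\le1/2$ and any failure probability. Their dependence on $K$ is at most a factor $\tilde O(K^4)$.*

The first lower bound uses only monotone functions of the total $Y_1+\dots+Y_n$.

For threshold decisions, the provider can build the perturbation into the forecasts. The decision maker then uses exact rules, as in [1].

**Theorem 4.** *With $\tilde O(n/\epsilon^3)$ labels, one can output a randomized forecaster that, with probability at least $1-\delta$, satisfies the following for every threshold task $\ell$.*

1. *Every threshold rule has reliability gap at most $\epsilon$.*
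2. *The exact Bayes rule has true loss at most $L(h,\ell)+\epsilon$.*

*For $\epsilon\le10^{-4}$ and $\delta=1/4$, this requires $\Omega(n/\epsilon^3)$ labels.*

The algorithms behind these theorems use exponentially many bets. Far fewer are needed when decisions are made by simulation. The **Monte Carlo rule** draws $m=\lceil2\epsilon^{-2}\log K\rceil$ independent outcome vectors $\tilde{\mathbf Y}^l$ from the forecasts, along with independent uniform variables $U_l\in[0,1]$. It takes the first action minimizing $\sum_l\mathbb I(\ell_k(\tilde{\mathbf Y}^l)>U_l)$.

**Proposition 1.** *Fix $K$ and $\epsilon$, and use the Monte Carlo rule for both forecasters in Definition 2. Given oracles that evaluate and sample from $h[x]$, an $\epsilon$-reliable recalibration for $\mathcal L_{\rm mon}$ can be learned, with probability at least $3/4$, from $\tilde O(n)$ labels. Training and prediction take $\mathrm{poly}(n)$ arithmetic operations.*

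## 6 Related Work

**Calibration and Decision Making.** Decision calibration [2] extends loss estimation to multiclass outcomes. Online versions and nonlinear losses are studied in [5, 6, 7], and [6, 7] also use smoothed best responses. Our comparison with the initial forecaster is the loss outcome indistinguishability argument of [8]. Near-optimal guarantees for one binary outcome appear in [9]. Rates of order $\epsilon^{-3}$ are known for multicalibration [18] and online recalibration [19]. Like [18], we prove lower bounds by decoding a hidden parameter from the output. Adding noise to binary forecasts to obtain decision guarantees is studied in [20].

**Product Distributions.** The closest results concern learning without features. Guo et al. [10, 11] show that $\tilde O(nM/\epsilon^2)$ samples per coordinate suffice for arbitrary problems on a product distribution, and that $\tilde O(n/\epsilon^2)$ suffice for strongly monotone problems. Their arguments estimate the distributions themselves and use the Hellinger distance. With arbitrary features, the conditional distributions cannot be estimated, so Theorem 1 must work from calibration tests alone. Marcussen et al. [12] use multicalibration to characterize the computational indistinguishability of products.

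**Influences and Defensive Forecasting.** Our interpolation is a form of the Margulis–Russo formula. The monotone case adapts the classical $O(\sqrt n)$ bound on total influence and its continuous analogues [13, 14]. Algorithm 1 combines defensive forecasting [15] with chaining. Its inner no-regret loop follows an idea used in [5, 16].

## 7 Limitations

Individuals must be independent. Shared shocks, such as an outbreak on a ward, call for a joint forecast. We also assume that decisions do not change outcomes, and our guarantees average over cohorts.

The output forecaster is randomized, and we do not know whether deterministic forecasters attain the same rates. We have not determined the optimal dependence on $K$, and our bounds are not useful for exponentially many actions. The degree of the polynomial in Proposition 1 grows with $K$ and $1/\epsilon$.

## 8 Conclusion

Scaled calibration composes at a square-root rate across independent individuals. For a fixed number of actions, it gives nearly optimal label complexity for monotone, bounded-variation and finite-outcome losses. In the monotone case, a calibration set of size $N$ supports joint decisions about nearly $N$ individuals at fixed accuracy.

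# A Proofs

## A.1 Proof of Theorem 1

Given $\mathbf Z$, draw $\tilde Y_i\sim F_i$ independently of each other and of $\mathbf Y$. For $s\in[0,1]$, let $Y_i^s$ equal $Y_i$ with probability $s$ and $\tilde Y_i$ otherwise, independently over $i$. Put $\Theta(s)=\mathbb E[a(\mathbf Z)f(\mathbf Y^s)]$. We must bound $|\Theta(1)-\Theta(0)|$. This quantity is at most 1, so a term $n\kappa_d$ in an upper bound can be absorbed into $\sqrt{n\kappa_d}$.

Write $R_{i,u}$ for the residual of individual $i$, and let $r_i(\psi,u)=\mathbb E[\psi(Z_i)R_{i,u}]$. The law of $(Z_i,Y_i^s)$ is affine in $s$, so the product rule gives
$$\Theta'(s)=\sum_i\mathbb E\; r_i\big(a(\cdot,\mathbf Z_{-i}),\,f(\cdot,\mathbf Y^s_{-i})\big). \tag{2}$$
The right side of (1) does not involve $\psi$. Hence (1) also holds for mixtures, and in particular for the sections of $a$. Fix $s\in(0,1)$.

**Monotone losses.** Definition 3 is unchanged by reversing the order of $[M]$, so we may assume that $f$ is nonincreasing in each coordinate. Since $f=\int_0^1\mathbb I(f>t)\,dt$, we may also assume that $f$ is an indicator. Then
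$$f(y,\mathbf Y^s_{-i})=\mathbb I(y\le T_i),$$
where $T_i\in\{0,\dots,M\}$ is a function of $\mathbf Y^s_{-i}$. Let $G_i$ be the marginal CDF of $Y_i^s$.

We first bound the residual in terms of $G_i$. For $u=\mathbb I(\cdot\le j)$, put
$$V=\mathbb ER_{i,u}^2,\qquad q=\Pr(Y_i\le j),\qquad q'=\mathbb EF_i(j).$$
Since $R_{i,u}^2\le|R_{i,u}|$, we have $V\le q+q'$ and $V\le(1-q)+(1-q')$. Applying (1) with $\psi=1$ gives
$$|q-q'|\le\sqrt{\kappa_1V}+\kappa_1\le(V+3\kappa_1)/2.$$
Therefore each of $q,q',1-q,1-q'$ is at least $(V-3\kappa_1)/4$. As $G_i(j)$ lies between $q$ and $q'$,
$$V\le8G_i(j)(1-G_i(j))+3\kappa_1 .$$
Define
$$\beta(t)=\sqrt{8\kappa_1}\Big(\sqrt{t(1-t)+\kappa_1}-\sqrt{\kappa_1}\Big).$$
By (1) and (2),
$$|\Theta'(s)|\le\sum_i\mathbb E\,\beta(G_i(T_i))+4n\kappa_1. \tag{3}$$

We now write this sum as a covariance. Let $S_i$ be the average of $\beta'$ over the interval $[G_i(Y_i^s-1),G_i(Y_i^s)]$. Since $\beta(0)=\beta(1)=0$, telescoping gives
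$$\mathbb E[S_i\,\mathbb I(Y_i^s\le j)]=\beta(G_i(j)),\qquad\mathbb ES_i=0.$$
By Jensen's inequality,
$$\mathbb ES_i^2\le\int_0^1\beta'(t)^2\,dt\le2\kappa_1\int_0^1\frac{|1-2t|}{t(1-t)+\kappa_1}\,dt=4\kappa_1\log\Big(1+\frac1{4\kappa_1}\Big).$$
The $S_i$ are independent, $T_i$ is independent of $Y_i^s$, and $\operatorname{Var}f(\mathbf Y^s)\le1/4$. Thus
$$\sum_i\mathbb E\,\beta(G_i(T_i))=\operatorname{Cov}\Big(f(\mathbf Y^s),\sum_iS_i\Big)\le\sqrt{n\kappa_1\log\Big(1+\frac1{4\kappa_1}\Big)} .$$
Integrating (3) proves the first bound.

**Arbitrary losses.** Let
$$u_i(y)=\mathbb E[f(y,\mathbf Y^s_{-i})\mid\mathbf Z_{-i}],\qquad V_i=\mathbb E[R_{i,u_i}^2\mid\mathbf Z_{-i}].$$
By linearity, the second argument of $r_i$ in (2) can be replaced by $u_i$.

Given $\mathbf Z$, the $Y_i^s$ are independent and $u_i(Y_i^s)=\mathbb E[f(\mathbf Y^s)\mid\mathbf Z,Y_i^s]$. After centering, these variables are projections of $f$ onto orthogonal subspaces. Bessel's inequality gives
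$$\sum_i\operatorname{Var}(u_i(Y_i^s)\mid\mathbf Z)\le1/4 .$$
A variance is half the mean squared difference of two independent copies. For two copies of $Y_i^s$, exactly one is a real outcome with probability $2s(1-s)$. Hence
$$\operatorname{Var}(u_i(Y_i^s)\mid\mathbf Z)\ge s(1-s)\,\mathbb E[(u_i(Y_i)-u_i(\tilde Y_i))^2\mid\mathbf Z]\ge s(1-s)\,\mathbb E[R_{i,u_i}^2\mid\mathbf Z].$$
Taking expectations and using Cauchy–Schwarz,
$$\sum_i\mathbb E\sqrt{V_i}\le\frac{\sqrt n}{2\sqrt{s(1-s)}} . \tag{4}$$
Apply (1) with $d=M$ in (2) and integrate. This gives $\frac\pi2\sqrt{n\kappa_M}+n\kappa_M$, which proves the third bound.

**Losses of bounded variation.** Each $u_i$ is now an average of functions of variation at most 1, so it has variation at most 1.

For such a function $u:[M]\to[0,1]$, define a step function $u^{(l)}$ by scanning from the left. Start a new constant piece whenever $u$ differs by more than $2^{-l}$ from its value at the start of the current piece. Then $\|u-u^{(l)}\|_\infty\le2^{-l}$, and $u^{(l)}$ has at most $2^l$ jumps.

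Choose $l_0$ with $\sqrt n\le2^{l_0}<2\sqrt n$, and put $\kappa'=\kappa_{2^{l_0}}\le2\kappa_{\sqrt n}$. For $l>l_0$, the function $v_l=2^l(u^{(l)}-u^{(l-1)})/3$ takes values in $[-1,1]$ and has at most $d=2^{l+1}$ jumps. By (1),
$$|r_i(\psi,v_l)|\le\min(2\sqrt{\kappa_d}+\kappa_d,\,2)\le3\sqrt{\kappa_d}\le3\sqrt{2^{l+1-l_0}\kappa'} .$$
Now use $u=u^{(l_0)}+\sum_{l>l_0}3\cdot2^{-l}v_l$, together with $\|R_{i,u^{(l_0)}}\|_2\le\|R_{i,u}\|_2+2/\sqrt n$. Summing the geometric series gives
$$|r_i(\psi,u)|\le\sqrt{\kappa'}\,\big(\|R_{i,u}\|_2+33/\sqrt n\big)+\kappa' .$$
By (2) and (4), $|\Theta(1)-\Theta(0)|\le35\sqrt{n\kappa'}+n\kappa'$. ∎

## A.2 Proof of Theorem 2

For gains in an interval of length 1, exponential weights with the standard step size has regret at most $\sqrt{(T/2)\log M}$ on every sequence [17, Theorem 2.2]. So for all $x$ and $y$,
$$\mathbb E_{F\sim h_t[x]}\big[w(x,F)_y-\langle w(x,F),F\rangle\big]\le1/N .$$
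At $(X_t,Y_t)$, the left side is the relative increase of $\sum_bW_b$. The total wealth therefore stays below $e$, and every bet satisfies
$$\prod_t(1+\bar g_{b,t})\le e/\pi_b. \tag{5}$$

Fix $b$. Let $\mu_t$ and $\nu_t$ be the mean and second moment of $g_b(X,F,Y)$ for a fresh example with $F\sim h_t[X]$, given the first $t-1$ examples. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Together with Jensen's inequality, this gives
$$\mathbb E[(1+\bar g_{b,t})^{-1}\mid\text{past}]\le e^{-\mu_t+2\nu_t}.$$
Hence $\prod_te^{\mu_t-2\nu_t}(1+\bar g_{b,t})^{-1}$ has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $1/(\delta\pi_b)$ for all $b$. On this event, (5) shows that the returned forecaster satisfies
$$\mathbb Eg_b-2\,\mathbb Eg_b^2\le\frac1N\log\frac{e}{\delta\pi_b^2}.$$

We have $\log|\Phi_k|\le2^{k+1}\Lambda$ and $|\mathcal U_d|\le(M(2N+1))^{d+1}$. So the right side is at most $2^kQ$, where
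$$Q=C(\Lambda+d)\log(MN/\delta)/N\ge1/N.$$
Let $V=\mathbb ER_u^2\le4$. Using both signs of $\lambda$,
$$|\mathbb E[\phi R_u]|\le2|\lambda|V+2^kQ/|\lambda| .$$
Take the largest allowed $|\lambda|$ that is at most $\min(1/4,\sqrt{2^kQ/V})$. It exists and is at least half of this minimum. This gives
$$|\mathbb E[\phi R_u]|\le4\sqrt{2^kQV}+8\cdot2^kQ .$$

Every $\psi\in\Psi$ is uniformly within $1/N$ of a sum $\phi_0+\sum_{k=1}^J3\cdot2^{-k}\phi_k$ with $\phi_k\in\Phi_k$. Summing over $k$,
$$|\mathbb E[\psi R_u]|\le C(\sqrt{QV}+JQ).$$
Finally, rounding an arbitrary $u$ to multiples of $1/N$ adds no jumps and changes $R_u$ by at most $2/N$. Since $Q\geq1/N$, this only changes the constant. ∎

## A.3 Proof of the Upper Bounds in Theorem 3

**Rounding.** This step is needed only for real outcomes. Put $\eta=\epsilon^2/(20Kn)$. The ε-net theorem [21] says that $O(\eta^{-1}\log(1/(\eta\delta)))$ independent samples meet every interval of probability greater than $\eta$, except with probability $\delta/4$.

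Take that many examples, and for each one also draw a label from $h[X]$. Let the grid consist of all these real and simulated labels. With probability at least $1-\delta/2$, every open interval in the complement of the grid has probability at most $\eta$ under both marginal label distributions.

Let $y'$ be a nearest grid point to $y$. If $u$ has variation at most 1, its oscillations on the closures of these intervals sum to at most 1. Hence $\mathbb E|u(Y)-u(Y')|\le\eta$. Rounding one coordinate at a time gives
$$\mathbb E|f(\mathbf Y)-f(\mathbf Y')|\le n\eta\qquad\text{for all }f\in\mathcal L_{\rm var}. \tag{6}$$
The same bound holds for outcomes simulated from $h$.

Identify the grid with $[M]$, so that $\log M=\tilde O(1)$. Let $h'$ be the rounded version of $h$. We run Algorithm 1 on fresh examples with rounded labels and failure probability $\delta/2$. For $\mathcal L_M$, simply take $h'=h$.

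**Tests.** For $v\in\mathbb R^K$, let $q_k(v)$ be the probability that $k$ minimizes $v_k+\zeta_k$. The total variation distance between the laws of $v+\zeta$ and $v'+\zeta$ satisfies
$$d_{\rm TV}(v+\zeta,\,v'+\zeta)\le(2/\epsilon)\|v-v'\|_1 . \tag{7}$$
Let $\Psi$ consist of 1 and the functions
$$(x,F)\mapsto q_k(\langle u_1,H\rangle,\dots,\langle u_K,H\rangle),\qquad H=F\ \text{ or }\ H=h'[x].$$
Here the $u_j:[M]\to[0,1]$ are arbitrary for $\mathcal L_M$, and have variation at most 1 for the other two classes. For every task, $\Psi$ contains the sections of the action probabilities under both $\hat h$ and $h'$.

By (7), covering each $u_j$ at scale $r\epsilon/(2K)$ gives an $r$-cover of $\Psi$. For arbitrary $u_j$, rounding each value gives $\Lambda=O(KM\log(K/\epsilon))$.

A function of variation at most 1 is a difference of two nondecreasing functions with values in $[0,2]$. There are at most $(M+1)^D$ nondecreasing functions from $[M]$ to a given set of $D$ levels. Rounding both parts therefore gives $\Lambda=O(K^2\epsilon^{-1}\log(2M))$ for the other two classes.

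**Conclusion.** By Theorem 2, the bound in Theorem 1 is at most $\epsilon/(10K)$ for some
$$N=\tilde O\big(K^2n(\Lambda+d)/\epsilon^2\big),$$
where $d=1,\sqrt n,M$ for the three classes. These are the claimed sample sizes, and they also cover the examples used for the grid.

Sum over the actions and use (6). For both $A=A_{\hat h}$ and $A=A_{h'}$, with $p$ computed from $\hat h$,
$$|\mathbb E[\ell_A(\mathbf Y)-p_{\ell_A}]|\le\epsilon/10+Kn\eta\le0.15\,\epsilon .$$
The case $A=A_{\hat h}$ bounds the reliability gap.

The action $A_{\hat h}$ minimizes $p_{\ell_k}$ up to $\epsilon/2$. The two cases together therefore give $L(\hat h,\ell)\le L(h',\ell)+0.8\,\epsilon$. Finally, (6) for simulated outcomes and (7) give
$$|L(h',\ell)-L(h,\ell)|\le2Kn\eta/\epsilon=0.1\,\epsilon . \tag{8}$$
∎

## A.4 Proof of the Upper Bound in Theorem 4

Use the grid and the value of $\eta$ from A.3 with $K=2$, and put $\sigma=\epsilon/10$. For a CDF $F$ on $[M]$, let $F^0$ be the mixture with weight $1-2\eta$ on $F$ and weight $\eta$ on each endpoint. Define the CDF
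$$F^\xi=F^0+\xi F^0(1-F^0),\qquad\xi\sim\mathrm{Unif}[-\sigma,\sigma].$$
The provider draws $F$ from the output of Algorithm 1 and publishes $F^\xi$, with a fresh $\xi$ for each individual. Write $\hat p_f$ for the cohort forecast computed from the published CDFs, and $p_f$ for the one computed from the $F_i$.

**Lemma 1.** $\mathbb E|\hat p_f-p_f|\le2n\eta+\sigma$.

*Proof.* Replacing every $F_i$ by $F_i^0$ changes $p_f$ by at most $2n\eta$.

The density of $F_i^{\xi_i}$ with respect to $F_i^0$ is $1+\xi_is_i$, where $s_i(y)=1-F_i^0(y-1)-F_i^0(y)$. This function has mean zero under $F_i^0$, and $|s_i|\le1$. The products $s_S=\prod_{i\in S}s_i$ are thus orthogonal under $\prod_iF_i^0$ and have norm at most 1. Expanding the product density and using Bessel's inequality,
$$\operatorname{Var}_\xi(\hat p_f)=\sum_{S\ne\emptyset}(\sigma^2/3)^{|S|}\Big(\int fs_S\,d\prod_iF_i^0\Big)^2\le\sigma^2 .$$
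The mean of $\hat p_f$ over $\xi$ is $\int f\,d\prod_iF_i^0$, so the claim follows. ∎

For monotone $v:[M]\to\mathbb R$, let $\psi_v(F)=\Pr_\xi(\langle v,F^\xi\rangle>0)$.

**Lemma 2.** *The functions $\psi_v$ satisfy the covering condition with $\Lambda=O(\sigma^{-1}\log(1/\eta)\log(2M))$.*

*Proof.* Apart from the zero function, we may normalize $\|v\|_\infty=1$. Fix $r\in(0,1]$ and let $\tau=r\sigma/12$. Round $v$ toward zero to the levels $\pm\eta((1+\tau)^j-1)$, $j\ge0$. The result $v'$ is monotone and satisfies $|v'-v|\le\tau(|v|+\eta)$.

There are $O(\tau^{-1}\log(1/\eta))$ levels in $[-1,1]$, so the number of possible $v'$ is as claimed. It remains to prove $\|\psi_v-\psi_{v'}\|_\infty\le r$.

Fix $F$, draw $U,U'$ independently from $F^0$, and put
$$\mu=\mathbb Ev(U),\qquad\nu=\mathbb E|v(U)|,\qquad\Gamma=\tfrac12\mathbb E|v(U)-v(U')| .$$
Since $|v|$ is largest at an endpoint, $\nu\ge\eta$. Jensen's inequality and the triangle inequality give $(\nu-|\mu|)/2\le\Gamma\le\nu$.

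By monotonicity, $\Gamma=\sum_{j<M}|v(j+1)-v(j)|\,F^0(j)(1-F^0(j))$. Summation by parts then gives $\langle v,F^\xi\rangle=\mu\pm\xi\Gamma$, with the sign set by the direction of $v$. The density of $F^\xi$ with respect to $F^0$ is at most 2, so
$$|\langle v'-v,F^\xi\rangle|\le\tau(2\nu+\eta)\le3\tau\nu .$$

The events defining $\psi_v$ and $\psi_{v'}$ can therefore differ only when $|\mu\pm\xi\Gamma|\le3\tau\nu$. If this happens for some $|\xi|\le\sigma$, then $|\mu|\le\nu/2$, and hence $\Gamma\ge\nu/4$. The relevant values of $\xi$ then lie in an interval of length at most $24\tau$, which has probability at most $12\tau/\sigma=r$. ∎

Add the functions $\psi_v$ to the class $\Psi$ of A.3. We still have $\Lambda=\tilde O(1/\epsilon)$, so $\tilde O(n/\epsilon^3)$ labels make the monotone bound in Theorem 1 at most $\epsilon/20$.

With the other published forecasts fixed, $\hat p_f-\alpha=\langle v,F_i^{\xi_i}\rangle$ for a monotone $v$. Hence the sections of $\Pr_\xi(\hat p_f>\alpha)$ are mixtures of members of $\Psi$. The $\xi_i$ are independent of $(\mathbf Z,\mathbf Y)$, so Theorem 1, Lemma 1 and (6) give
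$$|\mathbb E[A\,(f(\mathbf Y)-\hat p_f)]|\le\epsilon/20+3n\eta+\sigma\le\epsilon/4 \tag{9}$$
for $A=\mathbb I(\hat p_f>\alpha)$. The same bound holds for $A=1$ and for $A=A_{h'}$. By subtraction, it holds with $\epsilon/2$ for $A=\mathbb I(\hat p_f\le\alpha)$.

The loss of an action $A\in\{0,1\}$ is
$$cA(1-f)+(1-c)(1-A)f=(1-c)f+A(c-f).$$
The first expression shows that every threshold rule has gap at most $\epsilon/2$. For $A=\mathbb I(\hat p_f>c)$, the second expression and (9) bound its excess loss over $A_{h'}$ by
$$\mathbb E[(A-A_{h'})(c-f(\mathbf Y))]\le\mathbb E[(A-A_{h'})(c-\hat p_f)]+\epsilon/2\le\epsilon/2 .$$
Combining this with (8) completes the proof. ∎

## A.5 Proof of the Lower Bounds in Theorems 3 and 4

Consider distributions indexed by $\theta\in\{\pm1\}^k$. Suppose that any two whose indices differ in one sign have single-example KL divergence at most $D$. Let $d_H$ be the normalized Hamming distance. Assouad's lemma [22, Theorem 2.12] gives, for every estimator based on $N$ examples,
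$$\max_\theta\mathbb E\,d_H(\hat\theta,\theta)\ge\tfrac12\big(1-\sqrt{ND/2}\big).$$
If $d_H(\hat\theta,\theta)\le0.1$ with probability at least $3/4$ for every $\theta$, the left side is at most $0.35$. In that case
$$N\ge0.18/D. \tag{10}$$

**The bound $n/\epsilon^3$.** Choose $k$ by $k+1=\lfloor1/(2720\epsilon)\rfloor$, so that $k\ge2$. Put $\gamma=1/(16(k+1))$ and $\rho=\gamma/2$. Then $\gamma\ge170\epsilon$ and $\gamma=\Theta(\epsilon)$.

Let $X$ equal each $j\in[k]$ with probability $1/(nk)$, and equal 0 otherwise. Call an individual *active* if $X\ne0$. An inactive individual has outcome 0, and $h[0]$ is the point mass at 0. Fix points
$$1<a_1<\dots<a_k<b_k<\dots<b_1<3/2 .$$
Let $h[j]$ be uniform on $\{1,a_j,b_j,3/2\}$. The true law given $X=j$ is obtained by adding $\rho\theta_j$ to the mass at 1 and subtracting it from the mass at $3/2$. Then
$$D=\frac{2\rho}{nk}\log\frac{1/4+\rho}{1/4-\rho}\le\frac{32\rho^2}{nk}.$$

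For $s\in\{\pm1\}^k$, let $u_s$ equal 1 on $(-\infty,1]$ and 0 on $[3/2,\infty)$. In between, interpolate linearly through
$$u_s(a_j)=1-8\gamma j+4\gamma s_j,\qquad u_s(b_j)=8\gamma j .$$
This function is nonincreasing. Let $\ell^s$ be the threshold task with $f_s(\mathbf y)=u_s(\sum_iy_i)$ and $c=1/2$. Any further actions have constant loss 1.

If no individual in the cohort is active, then $f_s=1$. If at least two are active, then $f_s=0$. Exactly one is active with probability $\pi_1=(1-1/n)^{n-1}\ge1/e$. If that individual has feature $j$, then $h$ forecasts $f_s$ as $1/2+\gamma s_j$, while its true conditional mean is $1/2+\gamma s_j+\rho\theta_j$.

Both $\rho$ and $\epsilon$ are smaller than $\gamma$, so $A_h$ is the optimal action given the features. Its loss is
$$B_s=\frac{\pi_1}2\Big(\frac12-\gamma-\rho\,\frac{\langle s,\theta\rangle}k\Big)=B_\theta+\pi_1\rho\,d_H(s,\theta).$$
No rule based on the features and independent randomness has smaller loss.

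Suppose $\hat h$ meets the requirements of Definition 2 or of Theorem 4. Its true loss on $\ell^s$ lies in $[B_s,B_s+\epsilon]$. Its predicted loss therefore lies in $[B_s-\epsilon,B_s+2\epsilon]$.

The predicted loss depends only on $\hat h$ and the known law of $X$. Let $\hat\theta$ minimize it over $s$. Then $d_H(\hat\theta,\theta)\le3e\epsilon/\rho\le0.1$, and (10) gives
$$N=\Omega(nk/\rho^2)=\Omega(n/\epsilon^3).$$
Since $\mathcal L_{\rm mon}\subset\mathcal L_{\rm var}$, the bound applies to both classes.

**The bounds $n^{3/2}/\epsilon^2$ and $nM/\epsilon^2$.** These need no features. Take $k=\lceil\sqrt n\rceil$ for $\mathcal L_{\rm var}$ and $k=\lfloor M/2\rfloor$ for $\mathcal L_M$. Put
$$\omega=\frac1{2\lceil\sqrt n\rceil},\qquad\rho=\frac{200\epsilon}{\sqrt n}.$$
For $s\in\{\pm1\}^k$, let $g_s(2j-1)=s_j$ and $g_s(2j)=-s_j$. Extend $g_s$ to a step function without adding variation.

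Let $Y=y\in[2k]$ with probability $(1+\rho g_\theta(y))/(2k)$, so that $D\le4\rho^2/k$. Give every action the loss
$$f_s(\mathbf y)=\tfrac12+\tfrac12\sin\Big(\omega\sum_ig_s(y_i)\Big).$$
Its sections have variation at most $2k\omega$, which equals 1 when $k=\lceil\sqrt n\rceil$.

The true loss is $H(\langle s,\theta\rangle/k)$, where
$$H(t)=\tfrac12+\tfrac12\operatorname{Im}(\cos\omega+i\rho t\sin\omega)^n .$$
For $|t|\le1$, the number $(\cos\omega+i\rho t\sin\omega)^{n-1}$ has modulus at least $\cos^n\omega\ge7/8$. Its argument is at most $n\rho\tan\omega\le\rho\sqrt n\le1$ in absolute value. Since $\sin\omega\ge0.95/(4\sqrt n)$,
$$H'(t)\ge\frac n2\,\rho\sin\omega\cdot\frac78\cos1\ge\frac{\rho\sqrt n}{20}=10\epsilon .$$

Let $\hat\theta$ maximize the predicted loss over $s$. If every reliability gap is at most $\epsilon$, then $H(\langle\hat\theta,\theta\rangle/k)\ge H(1)-2\epsilon$. This implies $d_H(\hat\theta,\theta)\le0.1$. By (10), $N=\Omega(nk/\epsilon^2)$, which gives both bounds. ∎

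## A.6 Proof of Proposition 1

Follow A.3 with $\eta=\epsilon/(20Kmn)$, so that $M=\tilde O(n)$.

Fix the $U_l$ and the simulated outcomes of everyone except individual $i$. The count for action $k$ is then $\sum_l\mathbb I(\tilde Y_i^l\in H_{k,l})$, where each $H_{k,l}$ is an initial or final segment of $[M]$, possibly empty. The sections of the action probabilities, under $\hat h$ or $h'$, are therefore mixtures of at most $2K(2M)^{Km}$ functions. Each of these can be evaluated by enumerating $[M]^m$.

Let $\Psi$ consist of these functions and 1, and use $\Psi$ as its own cover. Then $\Lambda=\tilde O(1)$. The monotone case of Theorem 1 uses only $d=1$, so we keep only those bets. Algorithm 1 now has polynomially many bets, and $\tilde O(n)$ labels suffice.

Two estimates in A.3 must be replaced.

- The Monte Carlo rule's expected predicted loss exceeds the optimum by at most $\sqrt{\log K/(2m)}\le\epsilon/2$. This follows from Hoeffding's bound on the expected maximum of $K$ centered sample means.
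- By (6), rounding $h$ changes one of the $Km$ simulated bits with probability at most $Kmn\eta\le\epsilon/10$. This replaces (8).

The rest of the argument is unchanged. ∎

# B Counterexamples

**Reliability for one individual does not give reliability for two.** Let $X=(a,b)$ consist of two independent uniform signs, and let $Y\in\{0,1,2\}$. At the points 0 and 1, let the forecast CDF and the true conditional CDF be
$$\Big(\frac14+\frac a8,\ \frac34+\frac b8\Big)\qquad\text{and}\qquad\Big(\frac14+\frac{a-b}8,\ \frac34+\frac{b-a}8\Big).$$
Then $\Pr(Y\le y\mid F(y))=F(y)$ for every $y$. Every threshold rule for a single event $\{Y\le y\}$ therefore has zero gap.

For the event $Y_1+Y_2\le1$, the forecast exceeds $1/2$ only when all four signs are positive. The forecast is then $33/64$, while the true probability is $20/64$. The exact Bayes rule for $c=1/2$ has gap $13/1024$.

**Additive errors can accumulate linearly.** Suppose the forecaster is certain that $Y=0$, while $Y=1$ with probability $1/n$. The mean residual of every $[0,1]$-valued test is at most $1/n$ in absolute value. Yet the event that all $n$ outcomes are 0 has forecast 1 and true probability at most $1/e$.

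**An unperturbed benchmark is unattainable.** Let $\epsilon\le1/100$ and fix $N$. In the first construction of A.5, take $n=1$, $\rho=1/8$ and a uniformly random $\theta$, and let $k\to\infty$. The exact Bayes rule of $h$ has loss below $3/16$ on $\ell^\theta$.

With this benchmark, Definition 2 would force $\tilde L(\hat h,\ell^\theta)\le3/16+2\epsilon$. The losses in $\ell^\theta$ and $\ell^{\mathbf 1}$ differ by at most $4\gamma$, where $\mathbf 1$ is the all-ones vector. Using near-optimality of the perturbed rule and then reliability,
$$L(\hat h,\ell^{\mathbf 1})\le3/16+3.5\,\epsilon+4\gamma .$$

However, all but $N$ coordinates of $\theta$ remain independent uniform signs given the sample. Hence $L(\hat h,\ell^{\mathbf 1})\to1/4$ in probability. Since $\gamma\to0$, the probability that the displayed bound holds tends to zero.
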